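# Almost Everyone Follows the Curve: Sharp Finite-Sample Flip Probabilities and Size in the Rashomon Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a classifier is drawn at random from all those within $\epsilon$ of the best accuracy, how likely is a given person's prediction to change? And can the answer be trusted on a fixed dataset? Dai, Ravishankar, Yuan, Neill and Black derived a logistic formula for this probability in the limit of infinitely many i.i.d. records, assuming that the records' confidence weights have a continuous positive density. We determine how accurate the formula is on an arbitrary dataset. Its Kullback–Leibler error, *summed over all $N$ individuals*, is at most $2\log(1/\epsilon)+O(1)$, whatever $N$ is. Once $N\ge\epsilon^{-2}$, the leading constant improves from 2 to 1. Both constants are optimal. We also show that the maximum-entropy estimate of the size of the Rashomon set is correct to within a factor $N^N/(N-1)^{N-1}<eN$, which is the best possible factor for every $N\ge2$. For $N\ge\epsilon^{-2}$, a corrected estimate is accurate to within a factor $O(1/\epsilon)$.

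## 1 Introduction

A prediction task usually admits many models of nearly the same accuracy, and they can disagree about individual people [4, 16]. Dai et al. [7] study this effect through the *largest possible Rashomon set*, which consists of all labelings of $N$ records whose accuracy is within $\epsilon$ of the Bayes classifier's. Their central result [7, Theorem 5.1] is that, as $N\to\infty$, a record on which the Bayes classifier has confidence $w$ is flipped by a fraction $1/(1+e^{Cw})$ of these models. Two companion results give the exponential growth rate of the set and show that its models use the whole error tolerance in the limit [7, Theorems 6.1 and 6.2].

These theorems have no error terms, and their authors note that the assumptions may fail for small datasets or discrete features. An auditor has one dataset, in which many records may share a score. **How wrong can the formula be on that dataset, and for how many people?** We give the following answers.

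- First, we bound the total error over all individuals by a function of $\epsilon$ alone, for arbitrary weights, and we find the exact leading term of the worst case (Theorem 1). This is our main result.
- Second, for i.i.d. records we remove the density assumption from the limit theorems. When there is a density, we compute each individual's $1/N$ correction (Theorem 3).
- Third, we find the optimal approximation factor for the entropy estimate of the set's size, and we give an estimate whose factor does not grow with $N$ (Theorem 4).
- Fourth, we prove an exponential tail bound for the unused error tolerance (Theorem 5).

There are two practical consequences.

A. Group averages of flip probabilities can be certified without sampling and without distributional assumptions.

B. The formula can be substantially wrong for some individuals in arbitrarily large datasets. In the worst case, the number of such individuals has order $\log(1/\epsilon)$.

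Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats flip probabilities, Section 5 treats size and error tolerance, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related Work

**Counting knapsack solutions.** The Rashomon set of [7] is the solution set of a knapsack constraint. The strongest earlier result we know for arbitrary weights comes from this literature. Jin, Park and Saha [14, Lemma 3.1] show that the optimized Chernoff bound, written $e^H$ below, exceeds the number of solutions by a factor of at most $4N$. Together with the entropy argument of Csiszár [6], this bounds the total error of the logistic formula by $\log(4N)$. We replace $4N$ by the exact optimal factor and, more importantly, remove the growth in $N$ from the error bound. Chen, Ma, Mao and Zhang [5, Lemma 2.2] prove a related bound of $5N$ by combining the Efron–Stein inequality with a count of the cube's edges that leave the solution set. Our Lemma A.3 uses the same edge count.

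**Conditioning and sharp large deviations.** The logistic formula is a case of the Gibbs conditioning principle. Quantitative versions for identically distributed summands appear in [6, 8, 9]. From that work we take the idea of controlling a block of coordinates through the distribution of the sum outside the block. Exact tail asymptotics go back to Bahadur and Ranga Rao [1], and Bovier and Mayer [2] treat sums with random weights. Non-asymptotic estimates with the correct square-root factor appear in [3, 11, 18]. In our notation, their matching lower bounds concern the regime in which every $Cw_i$ is small. A small error tolerance leads to the opposite regime.

**Halfspaces.** The numbers $1-2q_i$, where $q_i$ are the flip probabilities, are the normalized influences of a halfspace. Keller and Klein [15] determine their maximum and their sum of squares up to constant factors. We approximate the whole vector additively. To our knowledge, no bound independent of $N$ was known for this approximation with arbitrary weights.

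## 3 Preliminaries and Notation

**Models and the Rashomon set.** We use the setting of [7]. There are $N\ge2$ records. Record $i$ has outcome 1 with probability $p_i$, and its *weight* is $w_i=|2p_i-1|\in[0,1]$. A model is described by a *flip vector* $\theta\in\{0,1\}^N$, which marks the records where it disagrees with the Bayes classifier. It loses $\theta\cdot w/N$ in expected accuracy, so the Rashomon set is
$$R=R_N(\epsilon)=\{\theta\in\{0,1\}^N:\theta\cdot w\le N\epsilon\}.$$
Let $U$ be the uniform distribution on $R$. The *flip probability* of record $i$ is $q_i=U(\theta_i=1)$.

As in [7], we take $0<\epsilon<\frac1{2N}\sum_iw_i$. Except in Theorem 3, nothing else is assumed about the weights.

**The logistic formula.** Let $C>0$ be the unique number for which
$$\pi_i=\frac1{1+e^{Cw_i}}\qquad\text{satisfies}\qquad\sum_iw_i\pi_i=N\epsilon .$$
This is the formula of [7] evaluated at the empirical weight distribution, as its authors propose for finite data. We measure its total error by
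$$\mathrm{Err}=\sum_{i=1}^N\mathrm{kl}(q_i\|\pi_i),\qquad \mathrm{kl}(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$
Logarithms are natural. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

**Entropy and variance.** Let $h$ be the binary entropy function and let $v(x)=x(1-x)$. Put $v_i=v(\pi_i)$ and
$$H=\sum_ih(\pi_i),\qquad V=\sum_i\min(Cw_i,1)^2v_i,\qquad \kappa_N=\frac{N^N}{(N-1)^{N-1}}<eN .$$
Since $h$ is concave and $h'(\pi_i)=Cw_i$,
$$H=\max\Big\{\sum_ih(x_i):x\in[0,1]^N,\ x\cdot w\le N\epsilon\Big\}.\tag{1}$$

*Implications.* The quantities $\pi_i$, $H$ and $V$ require only the solution of one monotone equation. The upper limit on $\epsilon$ excludes an easy case. Above it, $|R|\ge2^{N-1}$ by symmetry, and the choice $C=0$ gives $\mathrm{Err}\le\log2$.

## 4 Individual Flip Probabilities on Any Dataset

### 4.1 Arbitrary weights

Let $\mathrm{Err}^*(N,\epsilon)$ be the supremum of $\mathrm{Err}$ over all admissible weight vectors.

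**Theorem 1 (Finite-sample flip probabilities).**

(a) *If $N\epsilon^2\ge1$, then*
$$\mathrm{Err}\le\log\frac1\epsilon+\frac12\log\log\frac e\epsilon+K .$$

(b) *For all $N$ and $\epsilon$,*
$$\mathrm{Err}\le\min\Big\{\log\kappa_N,\ 2\log\frac1\epsilon+K\Big\}.$$

(c) *Both leading constants are optimal. As $\epsilon\to0$,*
$$\limsup_{N\to\infty}\mathrm{Err}^*(N,\epsilon)\sim\log\frac1\epsilon,\qquad \sup_N\mathrm{Err}^*(N,\epsilon)\sim2\log\frac1\epsilon .$$

Pinsker's inequality gives $\sum_i(q_i-\pi_i)^2\le\mathrm{Err}/2$. The next statement follows from this and the Cauchy–Schwarz inequality.

**Corollary 2 (Individuals and groups).** *For every $\delta>0$, at most $(\log(1/\epsilon)+K)/\delta^2$ individuals have $|q_i-\pi_i|\ge\delta$. For every $\alpha\in\mathbb R^N$,*
$$\Big|\sum_i\alpha_iq_i-\sum_i\alpha_i\pi_i\Big|\le\|\alpha\|_2\sqrt{\mathrm{Err}/2}.$$

Exceptional individuals do occur. For every $\epsilon\le1/4$ and all large $N$, Appendix A.4 gives a dataset in which $\lfloor\log\frac{1-\epsilon}{\epsilon}\rfloor$ individuals have $q_i-\pi_i>0.1$.

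### 4.2 Independent records

Now let $w_1,w_2,\dots$ be i.i.d. with law $W$, and fix $0<\epsilon<\frac12\mathbb Ew_1$. Define $q(w)=1/(1+e^{C_\infty w})$, where $C_\infty$ solves $\mathbb E[w_1q(w_1)]=\epsilon$.

**Theorem 3 (Large-sample flip probabilities).** *The following hold almost surely as $N\to\infty$.*

(a) *For any law $W$, we have $q_i\to q(w_i)$ for each fixed $i$. Moreover, $\frac1N\log|R|\to\mathbb Eh(q(w_1))$ and $\frac1N\sum_iw_iq_i\to\epsilon$.*

(b) *Suppose $W$ has a density. Put $s^2=\sum_jw_j^2v_j$ and $m_3=\sum_jw_j^3v_j(1-2\pi_j)$. Uniformly in $i\le N$,*
$$q_i=\pi_i-\frac{w_iv_i}{s^2}\Big(\frac1C+\frac{w_i(1-2\pi_i)}2-\frac{m_3}{2s^2}\Big)+O(N^{-3/2}).$$
*In particular, $\max_i|q_i-\pi_i|=\Theta(1/N)$. The implied constants may depend on $W$ and $\epsilon$.*

Part (a) extends the three limit theorems of [7] to all weight laws. Part (b) applies the classical saddlepoint method.

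### 4.3 Takeaways for policy and practice

- **Average disparities come with a guarantee.** Consider the signed gap in positive prediction rate between disjoint groups $A$ and $B$, averaged over $R$. The logistic formula gives this average to within $\sqrt{\frac12(1+\log N)(1/|A|+1/|B|)}$. For the group sizes of the Adult and Health datasets in [7], this is below $0.024$ and $0.013$ respectively, for all weights and tolerances.
- **Statements about one person need more care.** They are justified by a sampling assumption, as in Theorem 3. A large sample alone does not justify them.

## 5 Size of the Set and Unused Tolerance

### 5.1 Size

**Theorem 4 (Finite-sample size).**

(a) *We always have $e^H/\kappa_N\le|R|\le e^H$. For every $N\ge2$, the factor $\kappa_N$ is the smallest possible.*

(b) *If $N\epsilon^2\ge1$, then*
$$\frac{c\,\epsilon\,e^H}{\sqrt{1+V}}\le|R|\le\frac{K\,e^H}{\sqrt{1+V}}.$$
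*Each bound is attained up to an absolute constant.*

In probabilistic terms, part (a) is an exact reverse Chernoff inequality for weighted sums of $N$ fair bits.

### 5.2 Unused tolerance

**Theorem 5 (Finite-sample use of the tolerance).** *Let $A=\min\{\kappa_N,K/\epsilon^2\}$. For all $x\ge0$,*
$$U\Big(\epsilon-\frac{\theta\cdot w}N\ge\frac x{CN}\Big)\le Ae^{-x}.$$
*Consequently, the average unused tolerance is at most $(1+\log A)/(CN)$.*

### 5.3 Takeaways for policy and practice

- **Tied scores can make the set sensitive to the exact tolerance.** With equal weights, an arbitrarily small change in $\epsilon$ can change $|R|$ by a factor of order $1/\epsilon$. For $N\ge\epsilon^{-2}$, Theorem 4(b) shows that no dataset has jumps of a larger order.
- **Numerical certificates should use $\kappa_N$.** Our proof gives poor values of $c$ and $K$, and we have not tried to optimize them.

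## 6 Conclusion

The logistic formula describes the largest possible Rashomon set of every dataset, with a total error controlled by the tolerance alone. We have determined the leading term of that error in the worst case, and the exact worst-case factor in the entropy estimate of the set's size. We do not know whether the $\log\log$ term in Theorem 1(a) is needed. Like those of [7], our results concern all labelings of the data, and restricted model classes remain open.

## A Proofs of Theorems

We prove the size bounds first, because the bounds on flip probabilities depend on them.

Let $\pi$ also denote the product measure on $\{0,1\}^N$ with marginals $\pi_i$. Probabilities and expectations of functions of $\theta$ refer to $\pi$ unless marked otherwise. Put $a_i=Cw_i\in[0,C]$. For $I\subseteq[N]$, define
$$S_I=\sum_{i\in I}a_i\theta_i,\qquad\sigma_I^2=\sum_{i\in I}a_i^2v_i,\qquad V_I=\sum_{i\in I}\min(a_i,1)^2v_i .$$
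We drop the subscript when $I=[N]$. Let $t=CN\epsilon=\mathbb ES$, so that $R=\{S\le t\}$, and let $\phi=|R|e^{-H}$.

From $h(\pi_i)=a_i\pi_i-\log(1-\pi_i)$ we obtain
$$\pi(\theta)=e^{-H}e^{t-S(\theta)}.\tag2$$
Thus $\pi(\theta)\ge e^{-H}$ exactly when $\theta\in R$. It follows that
$$\phi\le1\qquad\text{and}\qquad U(\theta)\le\pi(\theta)/\phi\quad\text{for all }\theta.\tag3$$

We use two classical results about a sum $Z$ of independent variables $Z_j$.

- **Berry–Esseen** (see [19] for the constant). If the $Z_j$ are centered, $|Z_j|\le b$, and $\operatorname{Var}Z=\tau^2>0$, then $\sup_x|\mathbb P(Z\le\tau x)-\Phi(x)|\le b/\tau$. Here $\Phi$ is the standard normal distribution function.
- **Kolmogorov–Rogozin** [10, 17]. Write $Q(Z,\lambda)=\sup_x\mathbb P(x\le Z\le x+\lambda)$. For $0<\lambda_j\le1$,
$$Q(Z,1)\le K\Big(\sum_j\lambda_j^2\big(1-Q(Z_j,\lambda_j)\big)\Big)^{-1/2}.$$

### A.1 The exact factor: Theorem 4(a)

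We delete one record at a time and track the loss, in the manner of Gurvits's capacity argument [12]. The first lemma supplies the rule for choosing the record.

Fix $N\ge3$ and put $n=N-1$. Let $\bar h(x)=h(\min(x,\frac12))$ for $x\ge0$. This function is concave, and $\omega(x)=-\bar h''(x)=\mathbf 1\{x<\frac12\}/v(x)$ is nonincreasing. For $0<x<\frac12$ and $y\ge-x$, define
$$\beta(x,y)=h(x)+yh'(x)-\bar h(x+y)=y^2\int_0^1(1-\tau)\,\omega(x+\tau y)\,d\tau .$$
The function $\beta$ is nondecreasing in $|y|$ on each side of 0, and $\beta(x,y)\le y^2/(2v(x))$ for $y\ge0$.

Put $d=\beta(\frac1N,\frac1{nN})$. We have $\log\kappa_N=Nh(1/N)$ and $\frac1N+\frac1{nN}=\frac1n$. Direct substitution gives the first relation below. The second follows by writing the second difference of $x\log x$ as an integral and applying Jensen's inequality:
$$\frac{\kappa_n}{\kappa_N}=\frac nNe^{-nd},\qquad\log\frac{\kappa_N}{\kappa_n}=\int_{-1}^1\frac{1-|y|}{n+y}\,dy\ge\frac1n.\tag4$$

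**Lemma A.1 (A scale for deletion).** *For $0<x<\frac12$, let*
$$u(x)=\begin{cases}x,&x\le1/N,\\ \max\{1/N,\sqrt{5v(x)/(6n)}\},&x>1/N.\end{cases}$$
*Then $u(x)\le x$, $\ u(x)^2\le v(x)/n$, and $\beta(x,u(x)/n)\le d$.*

*Proof.* We have $x^2\le v(x)/n$ exactly when $x\le1/N$, with equality at $1/N$. Since $v$ is increasing on $(0,\frac12)$, the first two claims follow.

For the third claim there are three cases. If $x\le1/N$, then $x^2/v(x(1+\tau/n))$ increases with $x$, so $\beta(x,x/n)\le d$. If $x>1/N$ and $u(x)=1/N$, the claim holds because $\omega$ is nonincreasing. In the remaining case,
$$\beta(x,u(x)/n)\le\frac5{12n^3}\le\frac1{2N^2(n-1)}=\frac{1}{2n^2N^2v(1/n)}\le d.$$
The second inequality is equivalent to $n^3-5n^2+5n+5\ge0$. This polynomial equals $3,2,9$ at $n=2,3,4$, and is positive for $n\ge5$. ∎

*Proof of Theorem 4(a).* The upper bound is in (3). For $w\in[0,\infty)^N$ and $T\ge0$, let $G(w,T)=|\{\theta:\theta\cdot w\le T\}|$. Let $H(w,T)$ be the maximum in (1) with budget $T$. We prove $G\ge e^H/\kappa_N$ by induction on $N$.

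For $N=2$, we have $G\ge1$ and $e^H\le4=\kappa_2$. Let $N\ge3$. Three cases are immediate.

- If some weight is zero, deleting it halves both $G$ and $e^H$, and $\kappa_n\le\kappa_N$.
- If all weights are positive and $T=0$, then $G=e^H=1$.
- If $T\ge\frac12\sum_jw_j$, then $G\ge2^{N-1}\ge e^H/2$.

Otherwise the maximizer is the logistic vector, with every $\pi_j\in(0,\frac12)$. Put $u_j=u(\pi_j)$, and **choose $i$ to minimize $w_iu_i$**. Then $w_i/w_j\le u_j/u_i$ for all $j$. For $b\in\{0,1\}$ and $j\ne i$, set
$$y_j^b=(\pi_i-b)\frac{w_i}{nw_j},\qquad\text{so that}\qquad\sum_{j\ne i}w_j(\pi_j+y_j^b)=T-bw_i .$$
Suppose that all $\pi_j+y_j^b\ge0$, which is automatic for $b=0$. Put $\Delta_b=\sum_{j\ne i}\beta(\pi_j,y_j^b)$. The vector $(\min(\pi_j+y^b_j,\frac12))_{j\ne i}$ is feasible for the budget $T-bw_i$. Since $h'(\pi_j)=Cw_j$,
$$H(w_{-i},T-bw_i)\ge\sum_{j\ne i}h(\pi_j)+Cw_i(\pi_i-b)-\Delta_b=H+\log\pi(\theta_i=b)-\Delta_b .$$
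Now $G(w,T)=G(w_{-i},T)+G(w_{-i},T-w_i)$, where the last term is zero if $T<w_i$. By induction it suffices to show that
$$(1-\pi_i)e^{-\Delta_0}+\pi_ie^{-\Delta_1}\ge\kappa_n/\kappa_N,\tag5$$
with the second term omitted if $\Delta_1$ is undefined.

**Case 1: $\pi_i\le1/N$.** Here $u_i=\pi_i$, so $0\le y_j^0\le u_j/n$. Lemma A.1 gives $\Delta_0\le nd$. By (4), the first term alone proves (5).

**Case 2: $\pi_i>1/N$.** Here $u_i\ge1/N$ and $u_i^2\ge5v_i/(6n)$. Using $y_j^0\le\pi_iu_j/(nu_i)$ and $u_j^2\le v_j/n$, we get
$$\Delta_0\le\frac{\pi_i^2}{2n^2u_i^2}\le\frac{3\pi_i}{5n(1-\pi_i)}.$$
Put $z=(1-\pi_i)/(nu_i)<1$. Then $|y_j^1|\le zu_j\le z\pi_j$, so $\Delta_1$ is defined. Since $v(\pi_j-\tau zu_j)\ge(1-\tau z)v_j$,
$$\Delta_1\le z^2\int_0^1\frac{1-\tau}{1-\tau z}\,d\tau=\sum_{k\ge2}\frac{z^k}{k(k-1)}\le-\log\Big(1-\frac23z^2\Big).$$
To check the last inequality, compare the sums of the coefficients through degree $k$. On the left, this sum is $1-1/k$. On the right, it is $2/3$ for $k=2,3$, it is $8/9$ for $k=4,5$, it is $80/81$ for $k=6,7$, and it exceeds 1 for $k\ge8$. So the difference of the two series, divided by $1-z$, has nonnegative coefficients.

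Since $z^2\le6(1-\pi_i)/(5n\pi_i)$, the left side of (5) is at least
$$1-\frac{3\pi_i}{5n}-\frac{4(1-\pi_i)}{5n}=1-\frac1n+\frac{1+\pi_i}{5n}\ge1-\frac1n+\frac1{2n^2}\ge e^{-1/n}.$$
Here we used $2n(1+\pi_i)\ge5$, which is clear for $n\ge3$ and follows from $\pi_i>1/3$ for $n=2$. Now (4) gives (5), completing the induction.

For optimality, take all weights equal to 1 and let $N\epsilon\uparrow1$. Then $|R|=1$ and $e^H\to e^{Nh(1/N)}=\kappa_N$. ∎

### A.2 Removing the dependence on $N$: Theorem 4(b)

Define $F_I(x)=\mathbb E[e^{S_I-x};\,S_I\le x]$. By (2), $\phi=F(t)$.

**Lemma A.2 (Upper bound).** *For every $I\subseteq[N]$, we have $\sup_xF_I(x)\le K/\sqrt{1+V_I}$.*

*Proof.* Splitting $(-\infty,x]$ into unit intervals gives $F_I(x)\le\sum_{k\ge0}e^{-k}Q(S_I,1)$. Apply Kolmogorov–Rogozin to the nonzero summands with $\lambda_j=\frac12\min(a_j,1)$. Then $1-Q(a_j\theta_j,\lambda_j)=\pi_j\ge v_j$, so $F_I\le K/\sqrt{V_I}$. Also $F_I\le1$. ∎

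**Lemma A.3 (Lower bound).** *If $N\epsilon^2\ge1$, then $\phi\ge c\epsilon/\sqrt{1+V}$.*

*Proof.* We choose a set $L$ of frequently flipped records and estimate the covariance of $S_L$ with $\mathbf 1\{S>t\}$ in two ways.

Let $\gamma=\frac12\Phi(-40)$. If $\sqrt N<32/\gamma^3$, Theorem 4(a) already gives $\phi\ge c$. We may therefore assume that $N\epsilon\ge\sqrt N\ge32/\gamma^3$.

**Step 1: choosing $L$.** Let $L_0=\{i:\pi_i\ge\epsilon/2\}$. Since $a_i\le C$, records outside $L_0$ contribute at most $t/2$ to $t=\sum_i a_i\pi_i$.

If $\sigma_{L_0}\ge C/\gamma$, take $L=L_0$. Otherwise take $L=\{i\in L_0:a_i\le\gamma C/4\}$. In the second case, $\pi_i\le2v_i$ gives
$$\sum_{i\in L_0\setminus L}a_i\pi_i\le\frac{8\sigma_{L_0}^2}{\gamma C}\le\frac{8C}{\gamma^3}\le\frac t4 .$$
In both cases, $t/4\le\sum_{i\in L}a_i\pi_i\le\sigma_L\sqrt N$, where the last step uses $\pi_i\le\sqrt{v_i}$ and Cauchy–Schwarz. Hence, in both cases,
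$$\sigma_L\ge\frac{C\epsilon\sqrt N}4\ge\frac C4,\qquad\max_{i\in L}a_i\le\gamma\sigma_L,\qquad\sigma_{L_0}\le\frac{4\sigma_L}\gamma.\tag6$$

Put $\ell=\log(2/\epsilon)>1$. Since $\pi_i\le e^{-a_i}$, we have $a_i\le\ell$ on $L$, and so $\sigma_L^2\le\ell^2V$. We claim that
$$\sigma^2\le K\sigma_L^2/\epsilon\qquad\text{and}\qquad\sigma^2\le8\ell^2V.\tag7$$
The first bound follows from (6), because records outside $L_0$ contribute at most $NC^2\epsilon/2\le8\sigma_L^2/\epsilon$ to $\sigma^2$. For the second, records with $a_i\le2\ell$ contribute at most $4\ell^2V$. The others have $\pi_i\le\epsilon^2/4$, and so contribute at most $NC^2\epsilon^2/4\le4\sigma_L^2\le4\ell^2V$.

**Step 2: a lower bound on the covariance.** Let $X=S_L-\mathbb ES_L$ and $Y=S-t-X$. These variables are independent and centered. Put
$$\Gamma=\mathbb E[X;\,S>t]=\mathbb Eg(Y),\qquad g(y)=\mathbb E[X;\,X>-y]=\mathbb E[-X;\,X\le-y].$$
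Let $r=40\sigma_L\ge10C$. By (6) and Berry–Esseen, $\mathbb P(X>r)$ and $\mathbb P(X\le-r)$ are both at least $\gamma$. Use the first expression for $g$ when $y\le0$ and the second when $y>0$. They show that $g\ge0$ everywhere and that $g(y)\ge\gamma r$ for $|y|\le r$.

Let $\tau^2=\operatorname{Var}Y\le\sigma^2$. If $\tau\le r/2$, Chebyshev's inequality gives $\mathbb P(|Y|\le r)\ge3/4$. Otherwise we use Berry–Esseen and the bound $2\Phi(x)-1\ge0.4x$ on $[0,2]$:
$$\mathbb P(|Y|\le r)\ge\frac{0.4r-2C}\tau\ge\frac{8\sigma_L}\sigma .$$
In either case $\mathbb P(|Y|\le r)\ge\frac34\sigma_L/\sigma$. Therefore
$$\Gamma\ge30\gamma\,\sigma_L^2/\sigma.\tag8$$

**Step 3: an upper bound on the covariance.** Let $P_i$ be the set of vectors $\theta\notin R$ with $\theta_i=1$ that enter $R$ when $\theta_i$ is set to 0. Conditioning on the other coordinates gives the Margulis–Russo type identity
$$\mathbb E[\theta_i-\pi_i;\,S>t]=(1-\pi_i)\,\pi(P_i).$$
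The set $R$ is closed under undoing flips, so $|P_i|=(1-q_i)|R|-q_i|R|$. By (2), every element of $P_i$ has probability below $e^{-H}$ (compare [5, Lemma 2.2]). Thus $\pi(P_i)\le\phi(1-2q_i)$, and
$$\Gamma\le\phi\sum_{i\in L}a_i(1-2q_i)=\phi\sum_{i\in L}a_i(1-2\pi_i)-2\phi\,\mathbb E_UX.$$
By (3), $|\mathbb E_UX|\le(\mathbb E_UX^2)^{1/2}\le\sigma_L/\sqrt\phi$. Also $1-2\pi_i=2v_i\sinh a_i$, and $\sinh(a)/a$ is increasing. So for $i\in L$,
$$a_i(1-2\pi_i)\le a_i^2v_i\,\frac{e^\ell}\ell=\frac{2a_i^2v_i}{\epsilon\ell}.$$
Combining these estimates with (8) gives
$$\frac{30\gamma\,\sigma_L^2}{\sigma}\le\frac{2\phi\,\sigma_L^2}{\epsilon\ell}+2\sigma_L\sqrt\phi .$$
One of the terms on the right is at least half the left side. By (7), either $\phi\ge c\epsilon\ell/\sigma\ge c\epsilon/\sqrt V$, or $\phi\ge c\sigma_L^2/\sigma^2\ge c\epsilon$. Each alternative implies the lemma. ∎

*Proof of Theorem 4(b).* The bounds are Lemmas A.2 and A.3. For sharpness, take all weights equal to 1 and $N\epsilon=k$, an integer with $\sqrt N<k\le N/4$. Then $V\asymp k$, and Stirling's formula gives $|R|\asymp\binom Nk\asymp e^H/\sqrt k$. An arbitrarily small decrease in the budget multiplies $|R|$ by a factor of order $k/N$, while $H$ and $V$ vary continuously. ∎

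### A.3 Theorem 1(a), (b) and Theorem 5

*Proof of Theorem 1(a).* Partition $[N]$ into $I$ and $J$, and write $U_J,\pi_J$ for the marginal laws on $J$. By (2),
$$U_J(y)=\pi_J(y)\,F_I(t-S_J(y))/\phi .$$
Relative entropy with respect to a product measure is superadditive. Lemma A.2 therefore gives
$$\sum_{j\in J}\mathrm{kl}(q_j\|\pi_j)\le \mathrm{KL}(U_J\|\pi_J)\le\log\frac K\phi+\frac12\log\frac1{1+V_I}.\tag9$$

Now place each record in $I$ independently with probability $\eta\in(0,1)$. For $x\in(0,1]$ and $b\in[0,1]$, we have $x^b\le1-(1-x)b$. Hence $\mathbb E_Ix^{V_I}\le e^{-(1-x)\eta V}$, and
$$\mathbb E_I\frac1{1+V_I}=\int_0^1\mathbb E_Ix^{V_I}dx\le\min\Big\{1,\frac1{\eta V}\Big\}\le\frac2{\eta(1+V)}.$$
Average (9) over $I$, and apply Jensen's inequality and Lemma A.3. The factors involving $V$ cancel, leaving
$$(1-\eta)\,\mathrm{Err}\le\log\frac1\epsilon+\frac12\log\frac1\eta+K .$$
Take $\eta=1/(2+\log(1/\epsilon))$. Then $1/(1-\eta)=1+1/\log(e/\epsilon)$, and (a) follows. ∎

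*Proof of Theorem 1(b).* Superadditivity, (3) and Theorem 4(a) give
$$\mathrm{Err}\le\mathrm{KL}(U\|\pi)\le\log(1/\phi)\le\log\kappa_N .$$
If $N\epsilon^2<1$, this is at most $1+2\log(1/\epsilon)$. Otherwise use (a) and $\log\log(e/\epsilon)\le\log(1/\epsilon)$. ∎

*Proof of Theorem 5.* By (2), $U(S\le t-x)=e^{-x}F(t-x)/\phi$. The ratio $F(t-x)/\phi$ is always at most $\kappa_N$, which is below $e/\epsilon^2$ when $N\epsilon^2<1$. When $N\epsilon^2\ge1$, Lemmas A.2 and A.3 bound the ratio by $K/\epsilon$. Integrating $\min(1,Ae^{-x})$ gives the bound on the mean. ∎

### A.4 Lower bounds: Theorem 1(c)

The upper bounds in (c) follow from (a) and (b). For the lower bounds, it suffices to construct weights in $[0,1]$ with a budget $T\ge N\epsilon$. Indeed, multiplying the weights and the budget by $N\epsilon/T$ does not change $R$, $q$ or $\pi$. Each construction has $m$ *special* records, to which we apply
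$$\mathrm{kl}(x\|y)\ge x\log(1/y)-\log2.\tag{10}$$

**The constant 1.** Fix $m$ and $\epsilon<\frac12$. Put $\rho=\epsilon/(1-\epsilon)$ and $k=\lfloor N\epsilon\rfloor+1$, with $N$ large. Give the special records weight $1-\eta$ and the others weight 1, and let $T=k-\eta$. By continuity, we can choose $\eta=\eta_N>0$ so small that $m\eta<1$, $T\ge N\epsilon$, and $|\pi_j-k/N|\le1/N$ for all $j$.

A vector is feasible exactly when it has fewer than $k$ flips, or has $k$ flips including a special one. A pattern with $r$ special flips thus has
$$\sum_{l\le k-\max(r,1)}\binom{N-m}l$$
feasible completions. The ratio of $\binom{N-m}{l-1}$ to $\binom{N-m}{l}$ increases with $l$, and tends to $\rho<1$ when $l=k-O(1)$. So as $N\to\infty$, these counts become proportional to $\rho^{\max(r,1)}$. For special $j$, it follows that
$$\pi_j\to\epsilon,\qquad q_j\to\frac{\rho(1+\rho)^{m-1}}{(1+\rho)^m-1+\rho}.$$
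The last expression tends to $1/(m+1)$ as $\epsilon\to0$. By (10),
$$\liminf_{N\to\infty}\mathrm{Err}^*(N,\epsilon)\ge\Big(\frac m{m+1}-o(1)\Big)\log\frac1\epsilon .$$
Since $m$ is arbitrary, the first assertion follows.

**The constant 2.** Fix $m$ and $\eta\in(0,\frac13)$. Let $\epsilon\to0$, and put $M=\lfloor\epsilon^{-2+\eta}\rfloor$ and $\delta=1/(\sqrt M\log M)$. Take $M$ *heavy* records of weight 1, $M$ *tiny* records of weight $\delta$, and $m$ special records of weight $1-2\eta$. Let $T=1-\eta+M\delta/2$. For small $\epsilon$, we have $T/N\ge\delta/6\ge\epsilon$.

Let $Z$ be the weight of a uniformly random set of tiny records, minus $M\delta/2$. By Hoeffding's inequality [13], each tail of $Z$ beyond $x>0$ has probability at most $e^{-2x^2\log^2M}$. A pattern of weight $y$ on the other records has $2^M\,\mathbb P(Z\le1-\eta-y)$ feasible completions. There are three kinds of pattern.

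- The $m+1$ patterns with no heavy flip and at most one special flip have $(1-o(1))2^M$ completions each.
- The other patterns with no heavy flip have $y\ge2-4\eta>1-\eta$. They contribute $o(2^M)$ in total.
- Patterns with $l\ge1$ heavy flips have $y-(1-\eta)\ge l\eta$. They contribute at most $2^{M+m}\sum_{l\ge1}M^le^{-2l^2\eta^2\log^2M}=o(2^M)$.

Hence $q_j\to1/(m+1)$ for special $j$. On the other hand, $1/(1+e^x)\ge\frac12-\frac x4$ for $x\ge0$. For large $M$ this gives
$$\sum_j\frac{w_j}{1+e^{w_j\log M}}\ge\frac M{M+1}+\frac{M\delta}2-\frac1{4\log M}>T .$$
So $C>\log M$, and $\pi_j\le M^{-(1-2\eta)}$ for special $j$. By (10),
$$\mathrm{Err}\ge\Big(\frac m{m+1}(1-2\eta)(2-\eta)-o(1)\Big)\log\frac1\epsilon .$$
Letting $m\to\infty$ and $\eta\to0$ proves the second assertion. ∎

**Exceptional individuals.** Fix $\epsilon\le1/4$, and take $\rho$ and $k$ as in the first construction. Give $m=\lfloor\log(1/\rho)\rfloor$ special records weight $1/(2m)$ and the others weight 1. Choose $T$ with $\max(N\epsilon,k-\frac12)\le T<k$. Feasibility does not depend on the special records, so they have $q_j=\frac12$. As $N\to\infty$, we have $C\to\log(1/\rho)\ge m$. Hence $\lim\pi_j\le1/(1+e^{1/2})<0.38$ for these records.

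### A.5 Independent records: Theorem 3

The strong law of large numbers and monotonicity in $C$ give $C\to C_\infty\in(0,\infty)$ almost surely. Thus $\max_j|\pi_j-q(w_j)|\to0$.

*Proof of (a).* If $w_i\le w_j$, moving a flip from $j$ to an unflipped $i$ preserves feasibility. Hence $q_i\ge q_j$.

For $W$-almost every $w$, both $[w-\delta,w]$ and $[w,w+\delta]$ have positive mass for all $\delta>0$, because the exceptional points are covered by countably many null intervals. Fix $i$ and $\delta$. By the Glivenko–Cantelli theorem, each of $[w_i-\delta,w_i]$ and $[w_i,w_i+\delta]$ contains a positive limiting fraction of the weights. By Corollary 2, for large $N$ each contains a weight $w_j$ with $|q_j-\pi_j|<\delta$. Monotonicity then gives
$$q(w_i+\delta)-\delta-o(1)\le q_i\le q(w_i-\delta)+\delta+o(1).$$
Let $\delta\to0$. The other two limits follow from Theorems 4(a) and 5 and the strong law. ∎

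*Proof of (b).* Constants in this proof may depend on $W$ and $\epsilon$. All estimates hold almost surely for large $N$, uniformly in $i$. We have $s^2\asymp N$ and $m_3=O(N)$, and all $v_j\ge v_*$ for a deterministic $v_*>0$.

**Step 1: reduction to a density.** Let $Z=\sum_{j\ne i}w_j(\theta_j-\pi_j)$, with characteristic function $\psi$. Put $f(x)=C\,\mathbb E[e^{C(Z-x)};Z\le x]$. This is the density of $Z$ plus an independent exponential variable of rate $C$. A vector with $\theta_i=b$ lies in $R$ exactly when $Z\le x_b:=w_i(\pi_i-b)$. Counting these vectors by (2) gives
$$\frac{q_i}{1-q_i}=e^{-Cw_i}\frac{f(x_1)}{f(x_0)}.\tag{11}$$
Let $\delta=N^{-2}$ and $\tilde f(x)=\frac1{2\delta}\int_{x-\delta}^{x+\delta}f$. Since $e^{Cx}f(x)$ is nondecreasing,
$$e^{-2C\delta}\tilde f(x-\delta)\le f(x)\le e^{2C\delta}\tilde f(x+\delta).\tag{12}$$
The continuous density $\tilde f$ has the integrable characteristic function
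$$\chi(\xi)=\psi(\xi)\,\frac C{C-\mathrm i\xi}\,\frac{\sin\delta\xi}{\delta\xi}.$$

**Step 2: large frequencies.** The factor of $\psi$ belonging to record $j$ has squared modulus $1-2v_j(1-\cos\xi w_j)$. Hence $|\psi(\xi)|\le2\Psi_N(\xi)$, where
$$\Psi_N(\xi)=\exp\Big(-v_*\sum_{j\le N}(1-\cos\xi w_j)\Big).$$
Because $W$ has a density, the Riemann–Lebesgue lemma and continuity give $\inf_{|\xi|\ge1}\mathbb E_W(1-\cos\xi w_1)>0$. So $\mathbb E_W\Psi_N(\xi)\le e^{-cN}$ for $|\xi|\ge1$. By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, eventually
$$\int_{|\xi|\ge1}\Psi_N(\xi)\,\xi^{-2}d\xi\le e^{-cN/2}.$$
This gives $\int_{|\xi|\ge1}|\chi|=O(N^2e^{-cN/2})$. For $|\xi|\le1$, the bound $1-\cos y\ge y^2/3$ on $[-1,1]$ gives $\Psi_N(\xi)\le e^{-cN\xi^2}$. The integral of $|\chi|$ over $|\xi|>N^{-2/5}$ is therefore smaller than any power of $1/N$.

**Step 3: small frequencies.** For $|\xi|\le N^{-2/5}$, Taylor expansion gives
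$$\log\chi(\xi)=\frac{\mathrm i\xi}C-\frac{s^2\xi^2}2-\frac{\mathrm im_3\xi^3}6+O(\xi^2+N\xi^4),$$
and so
$$\chi(\xi)=e^{-s^2\xi^2/2}\Big(1+\frac{\mathrm i\xi}C-\frac{\mathrm im_3\xi^3}6+O(\xi^2+N^2\xi^6)\Big).$$
For $|x|\le2$, insert this and $e^{-\mathrm i\xi x}-1=-\mathrm i\xi x-\xi^2x^2/2+O(|\xi|^3)$ into the inversion formulas for $\tilde f(0)$ and $\tilde f(x)-\tilde f(0)$. Evaluating the Gaussian moments yields
$$\frac{\tilde f(x)}{\tilde f(0)}=1+\frac x{s^2}\Big(\frac1C-\frac{m_3}{2s^2}\Big)-\frac{x^2}{2s^2}+O(N^{-3/2}).$$
By (12), $f(x)/\tilde f(0)$ has the same expansion for $|x|\le1$. We have $x_1-x_0=-w_i$ and $x_1^2-x_0^2=w_i^2(1-2\pi_i)$, so (11) becomes
$$\log\frac{q_i}{1-q_i}=-Cw_i-\frac{w_i}{s^2}\Big(\frac1C+\frac{w_i(1-2\pi_i)}2-\frac{m_3}{2s^2}\Big)+O(N^{-3/2}).$$
The logistic function has derivative $v_i$ at $-Cw_i$, which gives the stated expansion and the bound $\max_i|q_i-\pi_i|=O(1/N)$.

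Finally, multiply the expansion by $w_i$ and sum over $i$. The terms involving $m_3$ cancel, so $\sum_iw_i(q_i-\pi_i)=-1/C+O(N^{-1/2})$. Hence $\max_i|q_i-\pi_i|\ge c/N$. ∎
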